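# When Is Local Sensitivity Attainable? A Classification of Private Subgraph Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which subgraph counts can be released under edge differential privacy with error proportional to their local sensitivity $L$. Karwa, Raskhodnikova, Smith and Yaroslavtsev (PVLDB 2011) reached this target for $k$-stars and $k$-triangles. We show that exactly one family is missing from their list. A connected pattern admits error $O(L/\epsilon)$ on every graph, up to an additive term depending only on $\epsilon$, if and only if it is a star, a $k$-triangle or a *double star*. The lower bound holds for all private algorithms, regardless of bias or running time.

For every bridgeless pattern we find the optimal error. It exceeds $L/\epsilon$ by a factor of $\Theta(1)$ for $k$-triangles, $\Theta(\log\log(1/\epsilon))$ for $K_{2,k}$ and the 5-cycle, and $\Theta(\log\log L)$ in all other cases.

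Finally, we determine for every connected pattern how large the smooth sensitivity can be in terms of $L$. It is bounded by a function of $L$ for exactly six infinite families and the 5-cycle.

## 1. INTRODUCTION

Network analysts often summarize a graph $G$ by the number $f_H(G)$ of copies, not necessarily induced, of a small pattern $H$. When edges represent confidential relationships, such counts can be published under *edge differential privacy* [5]. The natural yardstick for the resulting error is the *local sensitivity* $L=LS_H(G)$, the largest change in the count caused by inserting or deleting one edge of the actual input. If $L$ were a public bound valid for all graphs, error $O(L/\epsilon)$ would be possible. But $L$ depends on the data, and noise scaled to it can reveal edges.

Karwa *et al.* [10] ("KRSY") take $L/\epsilon$ as the target for their algorithms. They prove that the target is met for triangles, $k$-stars and $k$-triangles under conditions that hold whenever $L$ is large enough in terms of the privacy parameters. They also suggest that their method may extend to many more patterns. We ask whether their accuracy guarantees reflect a general principle or a special property of the patterns they chose: *for which $H$ is the target attainable on every input?*

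**Previous Work.** Nissim *et al.* [13] showed that it is safe to scale noise to the *smooth sensitivity* $S^*_{H,\beta}$, an upper bound on $L$ that varies slowly with the input. KRSY proved that $S^*_{H,\beta}=L$ for triangles and stars once $L$ is large. For $k$-triangles they privately estimated $L$ using its own local sensitivity. Related methods use ladder functions [15], higher-order sensitivities [12] and residual sensitivity [3]. Dong and Yi [3] proved that, for constant $\epsilon$, residual sensitivity is optimal for every pattern when compared with the worst graph in a neighborhood of the input. That benchmark can be much larger than $L$.

A second line of work gives up unbiasedness and truncates the count [11, 2, 14, 7]. Combining the linear programs of Kasiviswanathan *et al.* [11] with the selection procedure of Raskhodnikova and Smith [14] gives error $O((L+1)\log\log n/\epsilon)$ for every pattern on $n$-vertex graphs. A doubly logarithmic loss of this kind is necessary for empirical means [4]. To our knowledge, it was not known for which patterns it is necessary.

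### 1.1 Our Contributions

Table 1 summarizes the results. A *double star* is a tree with exactly two non-leaf vertices. It is a *broom* if one of these two has a single leaf. The graph $K^+_{i,k}$ is $K_{i,k}$ with one edge added inside the side of size $k$.

| Connected pattern | Worst-case $S^*_{H,\beta}$ | Optimal error divided by $L/\epsilon$ |
|---|---|---|
| $k$-stars, $k$-triangles | $L$ | $1$ |
| Brooms | $L/\beta$ | $1$ |
| Other double stars | unbounded | $1$ |
| $K^+_{1,k}$ $(k\ge3)$, $K_{2,k}$ $(k\ge2)$, $C_5$ | $L/\beta$ | $\log\log(1/\epsilon)$ |
| $K^+_{2,k}$ $(k\ge3)$ | $L^{(k-1)/(k-2)}/\beta$ | $\log\log L$ |
| Other bridgeless patterns | unbounded | $\log\log L$ |
| Other patterns with a bridge | unbounded | between $\log\log(1/\epsilon)$ and $\log\log L$ |

**Table 1:** Bounds up to constant factors, for $L$ large in terms of $\beta$ and $\epsilon$.

**Algorithms.** We give two new polynomial-time guarantees.

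▷ Double stars can be counted with error $O(L/\epsilon)+\mathrm{poly}(1/\epsilon)$. Except for brooms, no algorithm that adds symmetric noise can do this.

▷ The patterns $K^+_{1,k}$, $K_{2,k}$ and $C_5$ can be counted with error $O((L+1)\log\log(1/\epsilon)/\epsilon)$. For 4-cycles and 5-cycles, for example, the loss does not grow with the graph.

**Lower Bounds.** Every connected pattern other than a star, a double star or a $k$-triangle forces a loss of $\Omega(\log\log(1/\epsilon))$. Every bridgeless pattern other than a $k$-triangle, $K_{2,k}$ or $C_5$ forces a loss of $\Omega(\log\log L)$. The latter includes all cliques on at least four vertices and all cycles of length at least six.

**Smooth Sensitivity.** The identity $S^*_{H,\beta}=L$ for large $L$ extends from stars and triangles to all $k$-triangles, and to no other connected pattern. In the rows marked "unbounded", there are graphs with $L=0$ on which symmetric noise must have magnitude $\Omega(n)$.

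### 1.2 Discussion

The characterization of error $O(L/\epsilon)$ and the classification of smooth sensitivity cover all connected patterns. We do not determine the optimal loss in the last row of Table 1. Our lower bounds concern guarantees that hold on every input, and they leave room for better behavior on typical networks.

**Other Related Work.** Our lower bounds use the packing method [8], applied across geometrically spaced scales as in Dong and Yi's bound for means [4]. The new difficulty is to realize many scales in nearby graphs while controlling the effect of *every* possible edge insertion. The search over doubling thresholds in our algorithms also follows [4]. The principle that unbiased algorithms must pay for nearby inputs appears in Asi and Duchi [1].

### 1.3 Organization of This Paper

Section 2 fixes notation. Section 3 classifies smooth sensitivity, Section 4 gives the algorithms, and Section 5 gives the lower bounds. The proofs for these three sections are in Appendices A, B and C.

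## 2. PRELIMINARIES

Throughout, $H$ is a connected graph with $h\ge3$ vertices and $m$ edges, and $f=f_H$. Input graphs have $n\ge h$ vertices. Two graphs on the same vertex set are *neighbors* if they differ in one edge.

**Definition 2.1.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(G)\in E]\le e^\epsilon\Pr[\mathcal A(G')\in E]+\delta$ for all neighbors $G,G'$ and events $E$. We omit $\delta$ when it is zero. The* error *of $\mathcal A$ on $G$ is the least $x$ with $\Pr[|\mathcal A(G)-f(G)|\le x]\ge2/3$.*

Privacy parameters add under adaptive composition [6]. Iterating the definition shows that if $G$ and $G'$ differ in at most $t$ edges, then

$$\Pr[\mathcal A(G)\in E]\ge e^{-\epsilon t}\Pr[\mathcal A(G')\in E]-t\delta. \tag{1}$$

### 2.1 Sensitivity and Noise

For a vertex pair $e$, let $LS_e(G)$ be the number of copies of $H$ in $G+e$ that contain $e$. Then $L=LS(G)=\max_e LS_e(G)$. This quantity cannot decrease when edges are added. Let $LS^{(t)}(G)$ be the largest local sensitivity within $t$ edge changes of $G$. The smooth sensitivity is

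$$S^*_{H,\beta}(G)=\max_{t\ge0}e^{-\beta t}LS^{(t)}(G).$$

A *$\beta$-smooth bound* for a statistic $g$ is an upper bound $S$ on its local sensitivity with $S(G')\le e^\beta S(G)$ for all neighbors $G,G'$. We write $\mathrm{Lap}(x)$ and $\mathrm{Cauchy}(x)$ for centered noise of scale $x$.

**Theorem 2.1** ([5, 13]). *If $g$ changes by at most $\tau$ between neighbors (has global sensitivity at most $\tau$), then $g(G)+\mathrm{Lap}(\tau/\epsilon)$ is $\epsilon$-differentially private. If $S$ is an $(\epsilon/6)$-smooth bound for $g$, then so is $g(G)+\mathrm{Cauchy}(6S(G)/\epsilon)$.*

**Higher-Order Sensitivity.** Let $D_i(G)$ be the maximum, over sets $F$ of $i$ vertex pairs, of the number of copies of $H$ in $G+F$ that contain $F$. Put $D(G)=\max_{1\le i\le m}D_i(G)$. Then $D_1=L$, $D_m=1$, $D_{m+1}=0$ and $D_i\le LS^{(i-1)}$. For neighbors $G,G'$, splitting the copies according to whether they use the changed edge gives

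$$D_i(G')\le D_i(G)+D_{i+1}(G),\qquad\text{so}\qquad D(G')\le2D(G). \tag{2}$$

Hence $U_\beta=\sum_{i=1}^m\beta^{1-i}D_i$ satisfies $U_\beta(G')\le(1+\beta)U_\beta(G)$. It is a $\beta$-smooth bound computable in polynomial time, in the spirit of [10, 3].

**Private Search.** We use the sparse vector technique in the following form.

**Lemma 2.2.** *Let $g_0,g_1,\dots$ have global sensitivity at most 1. There is an $\eta$-differentially private procedure $\mathrm{Search}_\eta$ such that, if $g_{j^*}(G)=0$, then with probability at least $0.95$ it returns an index $j\le j^*$ with $g_j(G)=O(\ln(j^*+2)/\eta)$.*

*Proof.* Draw $\rho\sim\mathrm{Lap}(2/\eta)$ and $\nu_j\sim\mathrm{Lap}(4/\eta)$ independently. Return the first $j$ with $g_j(G)+\nu_j\le30/\eta+\rho$. This is $\eta$-differentially private [6, Theorem 3.23]. With probability at least $0.95$, we have $|\rho|\le10/\eta$, $\nu_{j^*}\le20/\eta$, and $|\nu_j|\le(4/\eta)\ln(100(j^*+1))$ for all $j\le j^*$. Both conclusions follow. ∎

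### 2.2 Four Classes of Patterns

A $k$-star is $K_{1,k}$. A $k$-triangle is $K_{2,k}$ with an edge added inside the side of size 2. A *bridge* is an edge on no cycle.

**Definition 2.2.** *The connected patterns are divided as follows.*

- *Class I: $k$-stars $(k\ge2)$ and $k$-triangles $(k\ge1)$.*
- *Class II: brooms, $K^+_{1,k}$ $(k\ge3)$, $K_{2,k}$ $(k\ge2)$ and $C_5$.*
- *Class III: $K^+_{2,k}$ $(k\ge3)$.*
- *Class IV: all others.*

### 2.3 Asymptotics

The pattern is fixed, and implicit constants depend only on it. We take $\epsilon,\beta\in(0,1]$ and write $\log x$ for $\ln\max(x,e)$. Algorithms accept graphs of all sizes. Our upper bounds have $\delta=0$, while our lower bounds allow $\delta=1/n$.

## 3. COMPARING SMOOTH AND LOCAL SENSITIVITY

This section shows that the four classes have four different behaviors.

**Theorem 3.1.** *The smooth sensitivity of $f_H$ satisfies the following.*

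1. *In Class I, $S^*_{H,\beta}(G)=L$ whenever $L\ge(C/\beta)^{h-2}$, for a constant $C$.*
2. *In Class II, $S^*_{H,\beta}(G)=O(L/\beta+\beta^{2-h})$.*
3. *In Class III, $S^*_{H,\beta}(G)=O(L^{(h-3)/(h-4)}/\beta+\beta^{2-h})$.*
4. *In Class IV, there are arbitrarily large graphs with $L=0$ and $S^*_{H,\beta}(G)=\Omega(n)$.*

*In parts 2 and 3, for every $\beta$, the first term is attained up to a constant factor on graphs with arbitrarily large $L$.*

KRSY showed that the smooth sensitivity of 2-triangles is NP-hard to compute. By part 1, the difficulty is confined to inputs with $L=O(\beta^{-2})$.

The three upper bounds come from one estimate.

**Lemma 3.2.** *Let $q=h-2$, $h-3$ or $h-4$ according as $H$ is in Class I, II or III, and let $\lambda=(L+1)^{1/q}$. For all $t\ge1$,*

$$LS^{(t)}(G)\le L+O\big(t(\lambda+t)^{h-3}\big).$$

For Class IV we need graphs in which one new edge creates no copies, but a few new edges create many.

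**Definition 3.1.** *For $R\subsetneq V(H)$, the* sunflower $X_R^N$ *is obtained by deleting the edges inside $R$ and gluing $N$ copies of the resulting graph along $R$. We call $R$ its* core *and the copies of $V(H)\setminus R$ its* petals. *The set $R$ is a* witness *if no $X_R^N$ contains $H-e$ for any edge $e$ of $H$.*

Restoring the edges of the core creates a copy of $H$ for each petal. So the sunflower $X$ of a witness has

$$f(X)=LS(X)=0,\qquad D(X)\ge N\ge n/h. \tag{3}$$

**Lemma 3.3.** *Every pattern in Class IV has a witness.*

The classification applies beyond smooth sensitivity. Call $\mathcal A$ *centered* if $\Pr[\mathcal A(G)\ge f(G)]\ge1/2$ for all $G$. This includes every algorithm that adds symmetric noise, however it chooses the scale.

**Corollary 3.4.** *Fix $\epsilon\le1/(4m)$. A centered $(\epsilon,1/n)$-differentially private algorithm with error at most $C_\epsilon(L+1)$ on all graphs, for some $C_\epsilon$, exists if and only if $H$ is in Class I or II.*

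## 4. RELEASING COUNTS WITH ERROR NEAR LOCAL SENSITIVITY

### 4.1 Stars, $k$-Triangles and Double Stars

**Theorem 4.1.** *If $H$ is a star, a $k$-triangle or a double star, there is a polynomial-time $\epsilon$-differentially private algorithm with error $O(L/\epsilon+\epsilon^{-h})$ on every graph.*

For stars and $k$-triangles this is essentially the guarantee of KRSY, whose $k$-triangle algorithm has $\delta>0$. The new case is a double star whose two centers have $a\ge b\ge1$ leaves.

Let $\Delta_1\ge\Delta_2\ge\cdots$ be the degrees of $G$. For a copy $Q$ of $H$, let $z(Q)$ be the smaller of the degrees in $G$ of its centers. For $s\ge1$, define

$$w_s(z)=\min(1,s/z)^b,\qquad \hat f_s(G)=\sum_Q w_s(z(Q)),\qquad x_s(G)=\sum_{i\ge2}(\Delta_i-s)_+.$$

**Lemma 4.2.** *For every $G$ and $s\ge1$:*

1. *The local sensitivity of $\hat f_s$ is at most $(6+4b)(\Delta_1+1)^as^b$.*
2. $0\le f(G)-\hat f_s(G)\le2b\,(\Delta_1^a\Delta_2^{b-1}+\Delta_2^{a+b})\,x_s(G)$.
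3. *If $\Delta_2\le b$, then $f(G)=0$. Otherwise $\Delta_1^a\Delta_2^b=O(L+1)$.*

Choosing $s$ privately leaves an excess $x_s$ of order $\log\log\Delta_2/\epsilon$. The exponent $b-1$ in part 2 provides a spare factor of $\Delta_2$, which absorbs this loss.

**Algorithm 1** Releasing the number of double stars

1. Set $\eta=\epsilon/4$. For $i=1,2$, let $\tilde\Delta_i=\max\{0,\Delta_i+\mathrm{Lap}(1/\eta)+6/\eta\}$.
2. If $\tilde\Delta_2\ge24/\eta$, set $s=\tilde\Delta_2$. Otherwise run $\mathrm{Search}_\eta$ on $g_j=x_{2^j}/2$, and set $s=2^j$ for the returned $j$.
3. Let $y=\hat f_s(G)+\mathrm{Cauchy}(6S/\eta)$, where $S=(6+4b)(\Delta_1+6a/\eta)^as^b$.
4. Return $y$ if $y>\theta(\tilde\Delta_1+1/\epsilon)^a/\epsilon$, and $0$ otherwise. Here $\theta$ is a sufficiently large constant.

### 4.2 Other Patterns

**Theorem 4.3.** *For every $H$, Algorithm 2 is $\epsilon$-differentially private and runs in polynomial time. Its error is $O((L+1)\log\log(1/\epsilon)/\epsilon)$ in Class II, and $O((L+1)\log\log L/\epsilon)$ otherwise.*

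The general bound combines known tools [11, 4], and we include it for completeness. The improvement for Class II comes from Lemma 3.2, which lets the search start within a factor $\mathrm{poly}(1/\epsilon)$ of $L+1$.

Following [11], let $\bar f_\tau(G)$ be the maximum of $\sum_Q y_Q$ over weights $y_Q\in[0,1]$ on the copies of $H$ such that every edge carries total weight at most $\tau$.

**Algorithm 2** Releasing an arbitrary subgraph count

1. Set $\eta=\epsilon/3$. In Class II, let $\tau_0=\lceil\epsilon^mU_\epsilon(G)\exp(\mathrm{Lap}(3))\rceil$. Otherwise let $\tau_0=1$.
2. With $\tau_j=2^j\tau_0$, run $\mathrm{Search}_\eta$ on $g_j=(\bar f_{2\tau_j}-\bar f_{\tau_j})/(3\tau_j)$.
3. For the returned $j$, output $\bar f_{\tau_j}(G)+\mathrm{Lap}(\tau_j/\eta)$.

## 5. LOWER BOUNDS FOR ARBITRARY ALGORITHMS

We now show that Theorem 4.1 cannot be extended to any further pattern, and that Theorem 4.3 is tight for all remaining bridgeless patterns.

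**Theorem 5.1.** *For every $H$ there is $c_H>0$ such that, for all sufficiently small $\epsilon$, every $(\epsilon,1/n)$-differentially private algorithm has error at least $c_H\,\rho L/\epsilon$ on graphs with arbitrarily large $L$. Here one can take:*

1. *$\rho=1$ for every $H$;*
2. *$\rho=\log\log(1/\epsilon)$ if $H$ is not a star, a double star or a $k$-triangle;*
3. *$\rho=\log\log L$ if $H$ is bridgeless and is not a $k$-triangle, $K_{2,k}$ or $C_5$.*

Since $L$ is arbitrarily large, no additive term depending only on $\epsilon$ can absorb these bounds.

The hard inputs contain dormant gadgets of many sizes. Activating the gadgets of one size raises both the count and the local sensitivity to that scale, while the larger gadgets stay dormant.

**Definition 5.1.** *A* $c$-staircase *of length $J$ consists of graphs $X_j,Y_j$ and numbers $\ell_j>0$, for $1\le j\le J$. Each $Y_j$ is obtained by adding $m_j\ge1$ edges to $X_j$, and:*

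- *(S1) $f(Y_j)-f(X_j)\ge c\,m_j\ell_j$;*
- *(S2) every disjoint union of copies of $Y_j,X_1,\dots,X_J$ has local sensitivity at most $\ell_j$;*
- *(S3) $\ell_{j+1}\ge8\ell_j/c$ for $j<J$.*

**Lemma 5.2.** *Suppose a $c$-staircase satisfies $t:=\lfloor\epsilon^{-1}\ln(J/3)\rfloor\ge\max_jm_j$. Then every $(\epsilon,1/n)$-differentially private algorithm has error at least $ctL/4$ on some graph with $c\ell_1/2\le L\le\ell_J$.*

A polynomial gap between local and higher-order sensitivity gives long staircases, provided that edges between gadgets can be controlled.

**Lemma 5.3.** *Suppose that, for some $\gamma\in(0,1)$, there are graphs $X$ with arbitrarily large $D(X)$ such that $f(X)=0$, $LS(X)\le D(X)^{1-\gamma}$, and $X$ contains neither component of $H-e$ for any bridge $e$ of $H$. Then the conclusion of Theorem 5.1 holds with $\rho=\log\log L$.*

The remaining patterns have shorter staircases.

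**Lemma 5.4.** *The conclusion of Theorem 5.1 holds with $\rho=\log\log(1/\epsilon)$ for $K_{2,k}$ $(k\ge2)$, for $C_5$, and for every pattern with a bridge that is not a star or a double star.*

# APPENDIX

## A. PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.2

By monotonicity, it suffices to bound $LS_e(G+F)$ for a set $F$ of at most $t$ non-edges.

**Patterns other than $C_5$.** If $H$ has a leaf, let $\mu$ be the maximum degree of $G$. Otherwise $H$ has a spanning $K_{2,k}$, and we let $\mu$ be the maximum number of common neighbors of two vertices of $G$.

**Claim A.1.** *Let $R\subseteq V(H)$ with $|R|\ge3$. An injection $R\to V(G)$ has at most $\mu^{h-|R|}$ injective extensions to $V(H)$ that map every edge not inside $R$ to an edge of $G$.*

*Proof.* If $H$ has a leaf, use connectivity to place each new vertex as a neighbor of an earlier one. Otherwise we may assume $h\ge4$. Then $R$ contains two vertices on one side of the spanning $K_{2,k}$. Place the remaining vertices of the other side as their common neighbors, and then complete the first side in the same way. Each step has at most $\mu$ choices. ∎

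**Claim A.2.** *We have $\mu^q=O(L+1)$. In Class I, also $L=O(\mu^{h-2})$.*

*Proof.* For the first bound, assume $\mu\ge2h$. Fix a vertex or pair attaining $\mu$, and let $W$ be its neighborhood or common neighborhood.

- For a star or $K_{2,k}$, an edge $e$ from the fixed vertex or pair to $W$ has $LS_e\ge\binom{\mu-1}{q}$.
- For a $k$-triangle, the fixed pair $e$ has $LS_e\ge\binom{\mu}{q}$.
- For a broom, $K^+_{1,k}$ or $K^+_{2,k}$, any pair $e\subseteq W$ has $LS_e\ge\binom{\mu-2}{q}$.

The second bound is immediate for stars. In a $k$-triangle, every edge lies in a triangle. Choose its third vertex in at most $\mu$ ways and apply Claim A.1. ∎

At most $L$ copies through $e$ lie in $G+e$. For an embedding of any other copy through $e$, let $R$ be the set of vertices mapped to endpoints of $F\cup\{e\}$. Then $r=|R|\ge3$, and there are $O(t^{r-2})$ choices for $R$ and its placement. Every edge not inside $R$ maps into $G$. By Claim A.1,

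$$LS_e(G+F)\le L+O\Big(\sum_{r=3}^ht^{r-2}\mu^{h-r}\Big)\le L+O\big(t(\mu+t)^{h-3}\big).$$

Claim A.2 gives $\mu=O(\lambda)$, as required.

**The 5-cycle.** Let $p_i(u,v)$ count the $i$-edge paths between distinct vertices $u,v$ of $G$, so that $L=\max p_4$. We need three facts.

(a) *$p_2(u,v)\le L+2$.* Fix two common neighbors $x,y$. Every other common neighbor $w$ gives a path $xuwvy$.

(b) *$p_3(u,v)\le3L+9$.* If both degrees are at most 3, then $p_3\le9$. Otherwise one endpoint, say $v$, has three neighbors other than $u$. Each 3-edge path avoids one of them and extends to a 4-edge path from $u$ to it.

(c) *For each $v$, at most one $u$ has $p_2(u,v)>\sqrt L+2$.* If $u\ne u'$ and $p_2(u,v),p_2(u',v)\ge s\ge2$, then $p_4(u,u')\ge(s-1)(s-2)$.

Consider paths $v_0v_1v_2v_3v_4$ in $G+F$ with fixed endpoints. Let $I$ be the set of interior vertices incident with an $F$-edge of the path. The set $I=\{v_2\}$ is impossible, and the other cases are as follows.

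- $I=\emptyset$ gives at most $L$ paths.
- $I=\{v_1\}$ or $\{v_3\}$ gives $O(t(L+1))$ paths, by (b).
- $I=\{v_1,v_2\}$ or $\{v_2,v_3\}$ forces $I\in F$, and gives $O(t(L+1))$ paths, by (a).
- $I=\{v_1,v_3\}$ gives at most the sum of $p_2$ over ordered pairs of endpoints of $F$. This is $O(t(L+1)+t^2\sqrt{L+1})$, by (a) and (c).
- $|I|=3$ gives $O(t^3)$ paths.

The total is $L+O(t(\lambda+t)^2)$, since $\lambda=\sqrt{L+1}$. ∎

### A.2 Proof of Lemma 3.3

Suppose $H$ has no witness. We show that it is in Class I, II or III.

Let $a$ be the minimum degree of $H$. The sunflower whose petal is one vertex of degree $a$ is $K_{a,N}$ plus isolated vertices. For some $N$ it contains some $H-e$. Hence $V(H)$ has a partition $A\cup B$ with $|A|\le a$ in which every edge other than $e$ joins $A$ to $B$.

If $e$ is not inside $B$, the minimum degree forces $|A|=a$ and makes $B$ complete to $A$. So $H$ is $K_{a,|B|}$, possibly with one edge added inside $A$. For $a\le2$, this is a star, $K_{2,k}$ or a $k$-triangle.

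Suppose instead that $e=xy$ lies inside $B$. If $B=\{x,y\}$, then $a\le2$, and $H$ is a 2-star, a triangle or a 2-triangle. Otherwise $B'=B\setminus\{x,y\}$ is nonempty. Then $|A|=a$, the set $B'$ is complete to $A$, and each of $x,y$ misses (is not adjacent to) at most one vertex of $A$. For $a=1$, connectivity makes $H$ a broom or $K^+_{1,k}$. Three cases remain.

**Case 1: $a=2$, $e=xy\subseteq B$ and $r=|B'|\ge1$.** Write $A=\{u,v\}$. Let $Z_p$ consist of two vertices $u,w$ and $N$ disjoint gadgets. Gadget $i$ has a vertex $v_i$ adjacent to $w$, and $p$ vertices adjacent to both $v_i$ and $u$. The graph $Z_p$ is bipartite, and no two of its vertices have more than $p$ common neighbors. Below we ignore isolated vertices of sunflowers. Up to symmetry, there are four possibilities.

- *Neither $x$ nor $y$ misses a vertex.* Then $H=K^+_{2,r+2}$.
- *Only $x$ misses a vertex, namely $v$.* The core $\{u,x,y\}$ gives $Z_r$. If $H-e'$ is bipartite, then $e'$ lies on both the triangle $uxy$ and a 5-cycle $uxyvw$ with $w\in B'$. So $e'\in\{ux,xy\}$, and $H-e'$ contains $K_{2,r+1}$. The core is therefore a witness.
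- *Both miss $v$.* Then $r\ge2$. For $w\in B'$, the core $\{u,x,y,w\}$ gives $Z_{r-1}$. If $H-e'$ is bipartite, then $e'$ lies on $uxy$, so $H-e'$ contains $K_{2,r}$. Again the core is a witness.
- *They miss different vertices.* If $r=1$, then $H=C_5$. If $r\ge2$, every $H-e'$ contains a 4-cycle or a 5-cycle. The petal $\{x,y\}$ gives $Z_1$, which contains neither, so its core is a witness.

**Case 2: $a\ge3$, and $H$ is $K_{a,b}$ with at most one added edge.** The minimum degree gives $b\ge a$. Take a core with two vertices from each side, including the ends of the added edge if there is one. Its sunflower $X$ is bipartite. Every $H-e'$ contains $K_{a,b}$ minus an edge, so suppose that $X$ contains such a graph $K$.

Since $K$ is connected, its sides lie in opposite sides of $X$. At most one pair from opposite sides of $K$ is nonadjacent in $X$. The core together with one petal has $a+b$ vertices and four such pairs, so $K$ meets at least two petals.

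Each side of $K$ has a vertex outside the core. Hence some two vertices on opposite sides lie in different petals, and they form a nonadjacent pair. Core vertices on opposite sides would form another. So one side $S$ of $K$ avoids the core. Call the other side $T$.

If $S$ lay in one petal, some vertex of $T$ would miss all of $S$. Thus $S$ meets two petals, and every non-core vertex of $T$ misses a vertex of $S$. There is then exactly one such vertex $w$, so $|T|=3$ and $|S|=b$. A petal has at most $b-2$ vertices on each side, so $w$ misses two vertices of $S$. This contradiction shows that the core is a witness.

**Case 3: $a\ge3$, $e=xy\subseteq B$, and $x$ or $y$ misses a vertex of $A$.** Put $b=|B|$. The missed vertex has degree at least $a$, so $b\ge a+1$. Choose $z\in A$ adjacent to both $x$ and $y$, and take the core $\{x,y,z\}$. The sunflower $X$ is bipartite with sides

$$\{z\}\cup\bigcup_iA_i\qquad\text{and}\qquad\{x,y\}\cup\bigcup_iB_i,$$

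where $A_i\cup B_i$ is petal $i$ and $|A_i|=a-1$.

Besides the triangle $xyz$, the pattern has a cycle of length 3 or 5 through $xy$ that avoids $z$. So $H-e'$ is bipartite only for $e'=xy$. Suppose $X$ contains a copy $K$ of the connected graph $H-xy$, with sides $A_K,B_K$ corresponding to $A,B$. Vertices of $A_K$ have degree at least $a$ in $K$. At most two pairs in $A_K\times B_K$ are non-edges of $K$, and they have different ends in $B_K$.

First suppose $A_K$ lies on the side of $x,y$. It contains a vertex of some $B_i$. The neighborhood of that vertex in $X$ is $\{z\}\cup A_i$, of size $a$, so $z\in B_K$. Now every vertex of $A_K$ misses a vertex of $B_K$: the vertices $x,y$ miss $z$, and all others have degree $a<b$. This gives three non-edges, a contradiction.

Now suppose $A_K$ lies on the side of $z$. At least $b-2\ge2$ vertices of $B_K$ are complete to $A_K$. If one lies in some $B_i$, then $A_K=\{z\}\cup A_i$, and every vertex of $B_K$ has a neighbor in $A_i$. So $K$ lies in the core and petal $i$, which span only $m-3$ edges. This is impossible.

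Otherwise the complete vertices are exactly $x,y$. Then $b=4$, $a=3$ and $z\notin A_K$. Each of the other two vertices of $B_K$ has two neighbors in $A_K$, which form the set $A_i$ of its petal. Since $|A_K|=3$, the two petals coincide. The third vertex of $A_K$ then has degree $2<a$, a contradiction. So the core is a witness. ∎

### A.3 Extremal Graphs

**Claim A.3.** *Let $H=K_{2,k}$ and $M=N^{k-1}$, or let $H=C_5$ and $M=N$. For all $s\ge2$ and $N\ge4h$, there is a graph $W_s$ with $LS(W_s)=\Theta(M)$ in which adding $s$ suitable edges creates $\Omega(s^2M)$ copies of $H$.*

*Proof.* Take $s$ branch vertices. Join each pair by $N$ internally disjoint paths, of length 2 for $K_{2,k}$ and of length 3 for $C_5$. Add one isolated vertex. Joining it to all branch vertices creates $\Omega(M)$ copies for each pair of them. Claim A.2 and fact (b) give $LS(W_s)=\Omega(M)$.

For $K_{2,k}$, the graph is bipartite and $\mu=N$. If $LS_e>0$, the ends of $e$ lie on opposite sides, so one of them has degree 2. Choose another neighbor of that end in the copy, in at most two ways. Claim A.1 then gives $LS_e=O(N^{k-1})$.

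For $C_5$, exactly one interior vertex of a 4-edge path is a branch vertex. If it is the middle one, the endpoints determine the path. Otherwise it is the unique branch neighbor of one endpoint, and there are at most $N$ ways to continue to the other. So $LS(W_s)\le2N+1$. ∎

**Claim A.4.** *Let $H=K^+_{2,k}$ with $k\ge3$. For $t\ge1$ and $N\ge2k$, there is a graph $X$ with $f(X)=0$, $LS(X)=\binom{N-2}{k-2}$, $D(X)\ge N\binom N{k-2}$ and $LS^{(2t)}(X)\ge tN\binom N{k-2}$.*

*Proof.* Take vertices $x,y$ with common neighbors $v_1,\dots,v_N$, and further vertices $u_1,\dots,u_t$. Give each pair $\{v_i,u_j\}$ its own $N$ common neighbors of degree 2. This graph is bipartite, so $f(X)=0$.

In a copy through a pair $e$, that pair must be the added edge of $K^+_{2,k}$, since this is the only edge on both triangles. The side of size 2 has at least three common neighbors, so it is $\{x,y\}$ or some $\{v_i,u_j\}$. These pairs have disjoint common neighborhoods of size $N$. This gives the value of $LS(X)$.

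For each $j$, adding $u_jx$, $u_jy$ and $xy$ creates at least $N\binom N{k-2}$ copies containing all three edges. The last two bounds follow. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.4

*Proof of Theorem 3.1.* In Class I, let $L\ge1$ and $x=t/\lambda$. Since $\lambda^{h-2}\le2L$, Lemma 3.2 gives

$$LS^{(t)}(G)\le L\big(1+C'x(1+x)^{h-3}\big)\le L\exp\big((C'+h)t/\lambda\big)$$

for a constant $C'$. If $\lambda\ge(C'+h)/\beta$, the maximum defining $S^*_{H,\beta}$ is attained at $t=0$. This proves part 1. Parts 2 and 3 follow from Lemma 3.2 and $\max_te^{-\beta t}t^i=O(\beta^{-i})$. Part 4 follows from Lemma 3.3, (3) and $S^*_{H,\beta}\ge e^{-m}D$.

For tightness, put $t=\lceil1/\beta\rceil+1$. Claim A.4 handles Class III. For $K_{2,k}$ and $C_5$, use Claim A.3 with $s=t$. One of the added edges lies in $\Omega(tM)$ copies, so $LS^{(t)}=\Omega(tL)$.

For brooms and $K^+_{1,k}$, take a star with center $c$ and $N\ge t+2h$ leaves, plus an isolated vertex $x$. A pair containing $c$ lies in no copy. Any copy through another pair also uses $c$, so $L=O(N^{h-3})$, and Claim A.2 gives $L=\Theta(N^{h-3})$. After $x$ is joined to $t$ leaves, the pair $cx$ lies in $\Omega(tN^{h-3})$ copies. ∎

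*Proof of Corollary 3.4.* In Classes I and II, Lemma 3.2 gives $S^*_{H,\epsilon/6}=O(L/\epsilon+\epsilon^{2-h})$, and Theorem 2.1 supplies the algorithm.

Conversely, let $f(X)=0$ and let $F$ attain $D(X)$. Applying (1) to $X$ and $X+F$, a centered algorithm satisfies

$$\Pr[\mathcal A(X)\ge D(X)]\ge\tfrac12e^{-1/4}-m/n>\tfrac13$$

for large $n$. Its error on $X$ is therefore at least $D(X)$. By Claim A.4 and (3), the ratio $D(X)/(LS(X)+1)$ is unbounded in Classes III and IV. ∎

## B. PROOFS FOR SECTION 4

*Proof of Lemma 4.2.* Write $d_u$ for the degree of $u$. An edge $uv$ with $d_u\ge d_v$ is the central edge of at most $d_u^ad_v^b+d_u^bd_v^a\le2d_u^ad_v^b$ copies. Also $z^bw_s(z)\le s^b$.

For part 1, compare graphs $G^-$ and $G^+=G^-+e$, one of which is $G$. Both have maximum degree at most $\Delta=\Delta_1+1$. There are three contributions.

- New copies with central edge $e$ have total weight at most $2\Delta^as^b$.
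- Consider new copies in which $e$ is a pendant edge at a center $u\in e$. For each of the at most $d_u$ choices of the other center $v$, there are at most $2\Delta^az^b/d_u$ copies, where $z=\min(d_u,d_v)$ in $G^+$. Their total weight is at most $2\Delta^as^b$ for each $u\in e$.
- An old copy changes weight only if it has a center $u\in e$ whose degree $z$ in $G^-$ is the minimum of the two. For each $u$ there are at most $z\cdot2\Delta^az^b$ such copies. Each loses weight at most $bw_s(z)/(z+1)$, because $w_s(z+1)\ge w_s(z)(z/(z+1))^b$. The loss is at most $2b\Delta^as^b$ for each $u\in e$.

Summing proves part 1.

For part 2, order the vertices by nonincreasing degree and charge each edge $uv$ to its later endpoint $v$, so that $d_v\le\Delta_2$. The copies centered on $uv$ lose total weight at most

$$2d_u^a(d_v^b-s^b)_+\le2b\,d_u^a\Delta_2^{b-1}(d_v-s)_+.$$

The sum of $d_u^a$ over the neighbors of $v$ is at most $\Delta_1^a+\Delta_2^{a+1}$. Now sum over $v$.

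For part 3, both centers of a copy have degree greater than $b$, which gives the first statement. Suppose $\Delta_2>b$. If $\Delta_1<h$, the second statement is trivial. Otherwise the pair $e$ of the two highest-degree vertices has

$$LS_e\ge\binom{\Delta_2-1}{b}\binom{\Delta_1-1-b}{a}=\Omega(\Delta_1^a\Delta_2^b).\qquad∎$$

*Proof of Theorem 4.1.* In Class I, the parameter $\mu$ of Appendix A.1 has global sensitivity 1. By Claim A.2, $C(\mu+h/\beta)^{h-2}$ is a $\beta$-smooth bound for a suitable constant $C$, and it is $O(L+\beta^{2-h})$. Apply Theorem 2.1 with $\beta=\epsilon/6$.

For double stars we analyze Algorithm 1. Each $\Delta_i$ has global sensitivity 1. The sorted degree sequence changes by at most 2 in $\ell_1$ norm between neighbors (see [9]), so $x_s/2$ has global sensitivity at most 1. For fixed $s$, Lemma 4.2 shows that $S$ is an $(\eta/6)$-smooth bound for $\hat f_s$. The total privacy cost is $4\eta=\epsilon$. The running time is polynomial, since the search can be stopped once $2^j\ge n$.

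With probability at least $2/3$, all of the following hold: $\Delta_i\le\tilde\Delta_i\le\Delta_i+12/\eta$ for $i=1,2$; the search, if run, succeeds for the least $j^*$ with $2^{j^*}\ge\Delta_2$; and the Cauchy noise is at most ten times its scale. Assume these events.

In the first branch of step 2, we have $\Delta_2\le s\le2\Delta_2$ and $x_s=0$. In the second, we have $\Delta_2=O(1/\epsilon)$, $s\le2\max(1,\Delta_2)$ and $x_s=O((\Delta_2+1)/\epsilon)$. In both branches, Lemma 4.2 and $h=a+b+2$ give

$$|y-f(G)|=O\big((\Delta_1+1/\epsilon)^a(\Delta_2+1)^b/\epsilon+\epsilon^{-h}\big). \tag{4}$$

If $\Delta_2\le b$, then $f=\hat f_s=0$ and $s\le2b$. So $|y|=O((\Delta_1+1/\epsilon)^a/\epsilon)$, and for large enough $\theta$ the algorithm returns the exact answer 0.

If $\Delta_2>b$, step 4 increases the error by at most its threshold, which is within the bound (4). Since $\Delta_2\le\Delta_1$, we have $(\Delta_1+1/\epsilon)^a\Delta_2^b=O(\Delta_1^a\Delta_2^b+\epsilon^{-a-b})$. Part 3 of Lemma 4.2 completes the proof. ∎

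*Proof of Theorem 4.3.* Deleting an edge cannot increase $\bar f_\tau$, and it removes weight at most $\tau$ from an optimal solution. So $\bar f_\tau$ has global sensitivity at most $\tau$, and each $g_j$ has global sensitivity at most 1. Also $\ln U_\epsilon$ has global sensitivity at most $\epsilon$. Each of the three steps is therefore $\eta$-differentially private. The linear programs have polynomial size, and the search can be stopped once $\tau_j\ge n^h$.

As a function of $\tau$, the value $\bar f_\tau(G)$ is nondecreasing and concave, and it equals $f(G)$ for $\tau\ge L$. Let $j^*$ be the least index with $\tau_{j^*}\ge L$. If the search succeeds, then $j\le j^*$, and concavity gives

$$0\le f-\bar f_{\tau_j}=\bar f_{2\tau_{j^*}}-\bar f_{\tau_j}\le6\tau_{j^*}g_j.$$

Since $\tau_{j^*}\le\max(\tau_0,2L)$, with probability at least $0.9$ the output is within $O((L+\tau_0)\ln(j^*+2)/\epsilon)$ of $f(G)$.

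For $\tau_0=1$ we have $j^*=O(\log L)$. In Class II, Lemma 3.2 gives $D_i=O(L+1)$ for all $i$, so

$$\max(1,L)\le U_\epsilon(G)=O(\epsilon^{-m}(L+1)).$$

With probability at least $0.98$, the value $\tau_0$ is then both $O(L+1)$ and $\Omega(\epsilon^m(L+1))$. In that event $j^*=O(\log(1/\epsilon))$. ∎

## C. PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.2

Let $G_0$ be the disjoint union of $t$ copies of each $X_j$. It has $n\ge3tJ$ vertices. Obtain $G_j$ by turning $\lfloor t/m_j\rfloor$ copies of $X_j$ into $Y_j$, which adds between $t/2$ and $t$ edges. Put $y_j=f(G_j)-f(G_0)$.

Because $H$ is connected, $f$ is additive over disjoint unions. Every new copy contains a new edge. So (S1) and (S2) give

$$ct\ell_j/2\le y_j\le t\cdot LS(G_j)\le t\ell_j. \tag{5}$$

By (S3), $y_{j+1}\ge4y_j$. Hence the intervals $I_j=f(G_0)+[y_j/2,\,3y_j/2]$ are disjoint. If the error on every $G_j$ were at most $y_j/2$, then (1) would give

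$$1\ge\sum_{j=1}^J\Pr[\mathcal A(G_0)\in I_j]\ge J\Big(\frac23\cdot\frac3J-\frac tn\Big)\ge\frac53.$$

So the error on some $G_j$ exceeds $y_j/2$, and (5) gives both conclusions. ∎

### C.2 Proof of Lemma 5.3

Write $kZ$ for $k$ disjoint copies of $Z$, and put $D^*(Z)=D(hZ)$. A set $F$ contained in a copy of $H$ has at most $h$ endpoints. Every copy containing $F$ stays within the components that $F$ touches. Hence $D(kZ)\le D^*(Z)$ for all $k$.

An edgeless graph has $D^*=1$. By (2), adding an edge to $Z$ multiplies $D^*(Z)$ by at most $2^h$. Set

$$c=\frac1{m2^{2m+h}},\quad K=\frac8c,\quad \lambda_j=K^jD(X)^{1-\gamma},\quad J=\Big\lfloor\frac{\gamma\ln D(X)}{\ln K}\Big\rfloor.$$

Inserting the edges of $X$ one at a time, we find spanning subgraphs $Z_j\subseteq X$ with $\lambda_j\le D^*(Z_j)\le2^h\lambda_j$ for $1\le j\le J$. Let $X_j=hZ_j$, and let $Y_j=X_j+F_j$, where $F_j$ attains $D(X_j)$. Put $\ell_j=2^{2m+h}\lambda_j$. Then $f(X_j)=0$, $f(Y_j)\ge\lambda_j$ and $m_j\le m$, so (S1) and (S3) hold.

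For (S2), consider a pair $e$ in a disjoint union of copies of $Y_j,X_1,\dots,X_J$.

- If both ends lie in copies of $Y_j$, then $LS_e\le D(2Y_j)\le4^mD(2hZ_j)\le\ell_j$.
- If both lie in the same copy of $Z_i$ inside a copy of $X_i$, then $LS_e\le LS(X)\le\ell_j$.
- Otherwise $e$ is the only edge leaving some copy of $Z_i$. A copy of $H$ through $e$ would have $e$ as a bridge, with one side contained in $Z_i\subseteq X$. So $LS_e=0$.

As $D(X)$ grows, $\ell_1$ tends to infinity, while $J=\Omega(\ln D(X))$ and $\ell_J=O(D(X))$. Lemma 5.2 therefore applies with $t=\Omega(\epsilon^{-1}\log\log\ell_J)$. ∎

### C.3 Proof of Lemma 5.4

Except in one case, which we reduce to Lemma 5.3, we build a $c$-staircase with $c$ constant, $J=\Omega(\log(1/\epsilon))$, $m_j\le1/\epsilon$ and $\ell_1$ arbitrarily large. Lemma 5.2 then applies for small $\epsilon$.

Both constructions use $s_j=K^j$, with $J$ the largest index such that $s_J\le\epsilon^{-1/2}$, and an arbitrary integer $N\ge\epsilon^{-h}$. The constant $c$ will not depend on $K$, so we may take an integer $K\ge\max(h,8/c)$.

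**$K_{2,k}$ and $C_5$.** Let $X_j=W_{s_j}$ as in Claim A.3, and obtain $Y_j$ by adding the $s_j$ edges described there. Lemma 3.2 gives

$$LS(Y_j)=O(s_jM+s_j^{h-2})=O(s_jM).$$

These patterns have no bridge, so the local sensitivity of a disjoint union is the maximum over its parts. Thus $\ell_j=Cs_jM$, for a large constant $C$, satisfies (S1)–(S3).

**Patterns with a bridge.** Such a pattern has a cut vertex. An *end block* is a block containing exactly one cut vertex, which we call its root. Choose an end block $B$, with root $r$, that has the fewest vertices and, subject to that, the fewest edges. Let $B_1,\dots,B_p$ be the end blocks isomorphic to $B$ as rooted graphs. Deleting their non-root vertices leaves a connected graph $H'$ with $h'$ vertices.

*Suppose $h'\ge3$.* A *flower* consists of $N$ copies of $B$ glued at the root. We call the shared vertex its center and the copies of $B-r$ its petals. Let $X_j$ be $s_j$ disjoint flowers, and obtain $Y_j$ by making their centers a clique. Then $m_j=\binom{s_j}2$. Mapping $H'$ into the clique and each $B_i$ to a petal gives

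$$f(Y_j)-f(X_j)=\Omega(s_j^{h'}N^p).$$

We show that (S2) holds with $\ell_j=Cs_j^{h'-2}N^p$. Conditions (S1) and (S3) then follow, the latter because $h'\ge3$.

Fix a pair $e$ in a union as in (S2). Call a petal *free* if it contains no end of $e$. Consider an embedding of $H$ through $e$ that meets a free petal, and let $P$ be the preimage of that petal. Since $H$ is connected, some vertex $r'$ maps to the petal's center. This vertex separates $P$ from the preimage of an end of $e$. So $r'$ is a cut vertex, and $P\cup\{r'\}$ contains an end block of $H$. That block embeds in $B$. By the choice of $B$, it is some $B_i$, with root $r'$ and vertex set $P\cup\{r'\}$.

The embedding therefore meets $i\le p$ free petals, and these parts can be placed in $O(N^i)$ ways once their roots are placed. The rest of $H$ is connected and contains the preimage of $e$. It maps to the centers and at most two other petals, which induce a graph of maximum degree $O(s_j)$. For $i=p$, the rest is $H'$, and we get $O(s_j^{h'-2}N^p)$ embeddings. For $i<p$, we get $O(s_j^hN^{p-1})=O(N^p)$. This proves (S2).

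*Suppose $h'\le2$.* If $B$ is an edge, then $H$ is a star or a double star, which we excluded. So $B$ is 2-connected and $H$ has no leaf. Since $H$ has a bridge, it consists of that one bridge with at least one copy of $B$ at each end. Both sides of the bridge contain $B$, and so does every $H-e$. By Lemma 5.3 and (3), it suffices to find a core whose sunflowers contain no copy of $B$.

Let $a$ be the least degree of a non-root vertex of $B$. Using that vertex as the petal gives $K_{a,N}$ plus isolated vertices. If this never contains $B$, we are done.

Otherwise $B$ is bipartite with sides $S,T$, where $|S|\le a$. Every vertex of $T\setminus\{r\}$ is then complete to $S$. As $B$ has minimum degree at least 2, any two vertices of $T$ have two common neighbors. So do any two vertices of $S$: use $T\setminus\{r\}$ if $|T|\ge3$, and the minimum degree if $|T|=2$. Hence any two incident edges of $B$ lie on a common 4-cycle.

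Choose an edge $rw$ of $B$ and use the petal $V(B)\setminus\{r,w\}$. Apart from isolated vertices, the sunflower consists of $N$ copies of $B-rw$ glued at $r$ and $w$. These two vertices have no common neighbor, so no 4-cycle meets two petals. All edges of a copy of $B$ would therefore lie in a single copy of $B-rw$, which has too few edges. ∎

### C.4 Proof of Theorem 5.1

For part 1, let $t=\lfloor1/(2\epsilon)\rfloor$, and compare $K_n$ with $K_n$ minus $t$ edges, for $n$ large. Both graphs have local sensitivity $\Theta(n^{h-2})$, and their counts differ by $\Omega(tn^{h-2})$. Since $\frac23e^{-1/2}-t/n>\frac13$, inequality (1) forces error at least half this difference on one of them.

For part 3, the pattern is bridgeless and belongs to Class III or IV. In Class III, Claim A.4 verifies the hypothesis of Lemma 5.3 with $\gamma=1/k$. In Class IV, Lemma 3.3 and (3) verify it with $\gamma=1/2$.

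For part 2, Lemma 5.4 covers $K_{2,k}$, $C_5$ and the patterns with a bridge. All remaining patterns fall under part 3, whose bound is at least as strong once $L\ge1/\epsilon$. ∎
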